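# A mixing Hamiltonian thermostat for constrained mechanical systems with applications to molecular dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

This article is concerned with sampling the canonical distribution by one trajectory of a finite Hamiltonian system, without random input. We couple a mechanical system, possibly with holonomic constraints, to a single particle with logarithmic kinetic energy on a closed hyperbolic surface. On every energy shell the marginal distribution of the system is exactly canonical. We prove that the flow on the shell is mixing if the coupling is weak and the total energy is sufficiently low. The system has to obey polynomial bounds, and the coupling has to satisfy a quantitative bracket condition of Hörmander type.

If all coordinates are coupled, the bracket condition is automatic. One fixed bath and coupling then serve every smooth potential on a compact connected constraint manifold, at every temperature. The theorem also covers a Fermi-Pasta-Ulam chain coupled at one end and a trapped Lennard-Jones cluster coupled through one atom. The results concern the exact flow and give no rate of convergence.

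## 1 Introduction

Take a mechanical system whose configurations $q$ range over a manifold $\Sigma$, for instance the set singled out by holonomic constraints, and whose energy is

$$H(q,p)=\frac12 G^{ij}(q)p_ip_j+V(q). \tag{1.1}$$

Its equilibrium properties at inverse temperature $\beta>0$ are averages with respect to the canonical distribution,

$$\mathbf Ef=\int f\,d\nu,\qquad \nu(dq,dp)\propto \exp(-\beta H(q,p))\,dq\,dp. \tag{1.2}$$

A trajectory of (1.1) stays on one energy level and cannot sample $\nu$. Nosé [1] proposed to add degrees of freedom in such a way that microcanonical averages of the enlarged Hamiltonian system reproduce (1.2).

**The ergodicity problem.** A thermostat of this kind gives correct time averages only if the enlarged system is ergodic. For the standard constructions this is unproved in general, and false in some simple cases. Hartmann [2] points to the absence of conditions that ensure ergodicity. For this reason he turns to randomized momenta, and he bases a Law of Large Numbers for constrained systems on an accessibility argument. The question behind that detour is whether finitely many Hamiltonian degrees of freedom can provably take the place of the random numbers, whatever the potential.

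**Main objective.** We show that two degrees of freedom are enough. Let $S$ be a closed hyperbolic surface, and let $(x,y)$ with $y\ne0$ be the position and momentum of a particle on $S$. We consider

$$\mathcal H(q,p,x,y)=H(q,p)+\frac1\beta\log\frac{|y|^2}{m(q,x)},\qquad m(q,x)=1+\varepsilon\sum_{j=1}^k e_j(q)\chi_j(x). \tag{1.3}$$

The $\chi_j$ are linearly independent functions with mean zero. The $e_j$ are the coordinates through which the system touches the bath.

Our main result, Theorem 3.4, has two hypotheses: polynomial bounds on $H$, and a quantitative Hörmander condition on $H$ and the $e_j$. It states that the flow on $\{\mathcal H=E\}$ is mixing for all $0<\varepsilon\le\varepsilon_0$ and all $E\le E_0$. In particular

$$\frac1T\int_0^T f(q(t),p(t))\,dt\to\mathbf Ef\quad\text{as}\quad T\to\infty \tag{1.4}$$

for almost every initial condition on the shell. The limit carries no bias from $\varepsilon$. The threshold $\varepsilon_0$ is independent of the potential, the masses and the temperature. The condition $E\le E_0$ is met by starting with small $|y|$, which makes the bath particle fast.

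The system itself may be integrable or may have invariant tori. All the hyperbolicity comes from the bath. As in [2], the heart of the proof is accessibility, now along the stable and unstable manifolds of a deterministic flow.

## 2 Thermostats and ergodicity

### 2.1 Three approaches

**Deterministic thermostats.** The standard methods are those of Nosé and Hoover [1, 3] and their extension to chains [4]. Legoll, Luskin and Moeckel [5] proved that the Nosé-Hoover oscillator is not ergodic for large thermostat mass, and Butler [6] found invariant tori for Nosé's Hamiltonian. The evidence for later variants is numerical [7, 8]. Campisi *et al.* [9] proposed a logarithmic oscillator as a Hamiltonian thermostat, with ergodicity as an assumption. We take the logarithm in (1.3) from [1, 9].

**Noise and infinite baths.** Much more is known when randomness is present. Ergodicity has been proved for hybrid Monte-Carlo [2, 10, 11], for thermostats driven by noise [12, 13], and for degenerate Langevin equations under bracket or controllability conditions [14, 15, 16]. Jakšić and Pillet [17] prove return to equilibrium with a Hamiltonian bath that has infinitely many degrees of freedom. We know of no published proof of ergodicity for a finite Hamiltonian thermostat and a general class of potentials.

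**Hyperbolic dynamics.** Using a chaotic subsystem as a heat bath is an old idea; see [18, 19]. Shub and Wilkinson [20] and Dolgopyat and Wilkinson [21] obtain accessibility for partially hyperbolic maps on compact manifolds by perturbations adapted to the given map. We borrow from this literature the topological argument for the openness of accessibility classes. Steering slow variables by switching between periodic orbits of a fast system is due to Gelfreich and Turaev [22] and Brännström and Gelfreich [23], who use it to construct special orbits.

In our problem the coupling is fixed in advance, the energy shell is not compact, and the speed of the bath is unbounded. Accessibility therefore has to be proved uniformly in the energy of the system.

### 2.2 Results that we shall use

Let $f$ be a $C^2$ diffeomorphism of a closed Riemannian manifold $M$. Suppose that it has a continuous invariant splitting $TM=E^s\oplus E^c\oplus E^u$ with

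$$\|Df|_{E^s}\|<e^{-1/2},\qquad \|Df^{-1}|_{E^u}\|<e^{-1/2},\qquad \|Df^{\pm1}|_{E^c}\|<e^{1/6}. \tag{2.1}$$

Then $f$ is partially hyperbolic and center bunched in the sense of [24]. Condition (2.1) is $C^1$-open, and the splitting depends continuously on $f$. The bundles $E^s$ and $E^u$ integrate uniquely to the stable and unstable foliations [25].

A set is *saturated* by a foliation if it is a union of leaves. It is *essentially saturated* if it differs from a saturated set by a Lebesgue null set.

**Proposition 2.1** (Burns & Wilkinson 2010). *Assume (2.1). If a measurable set is essentially saturated by the stable foliation and essentially saturated by the unstable foliation, then its set of Lebesgue density points is saturated by both.*

This is the central theorem of [24] (Theorem 2.1 in the preprint version); see also [26, Theorem B]. It does not require an invariant measure.

The next statement concerns a continuous flow $\Phi_t$ on a metric space that preserves a Borel probability measure. Let $\mathcal I^\pm\subset L^2$ consist of the functions $g$ with the following property: on a set of full measure, $g(w)=g(w')$ whenever $\operatorname{dist}(\Phi_tw,\Phi_tw')\to0$ as $t\to\pm\infty$. These subspaces are closed and flow-invariant.

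**Proposition 2.2** (Coudène 2007). *If $\mathcal I^+\cap\mathcal I^-$ contains only constants, then the flow is mixing.*

*Proof.* We recall the argument of [27]. Let $f$ be bounded and Lipschitz, and let $g$ be a weak limit of $f\circ\Phi_{t_n}$ with $t_n\to\pm\infty$. By the Banach-Saks theorem, suitable Cesàro means of a subsequence converge to $g$ almost everywhere. Hence $g\in\mathcal I^\pm$. By density,
$$\langle f\circ\Phi_t,h\rangle\to0\quad(t\to\pm\infty)\qquad\text{for all } f\in L^2,\ h\perp\mathcal I^\pm .$$
Now let $h\perp\mathcal I^-$, and let $f_1$ be the component of $f$ orthogonal to $\mathcal I^-$. Then $\langle f\circ\Phi_t,h\rangle=\langle f_1,h\circ\Phi_{-t}\rangle\to0$ as $t\to+\infty$. So every weak limit of $f\circ\Phi_t$ as $t\to+\infty$ lies in $\mathcal I^+\cap\mathcal I^-$, and it therefore equals the mean of $f$. □

**Proposition 2.3** (Guillemin & Kazhdan 1980). *A smooth function on a closed oriented surface of negative curvature vanishes identically if its integral over every closed geodesic is zero* [28].

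## 3 The thermostatted system

### 3.1 Mechanical systems

Let $\bar\Sigma$ be a closed connected manifold of dimension $d\ge1$, with a fixed background metric that serves to measure tensors and their derivatives. The configuration space $\Sigma$ is a connected open subset of $\bar\Sigma$. The metric $G$ and the potential $V$ in (1.1) are smooth on $\Sigma$. We write $z=(q,p)$ for points of $Z=T^*\Sigma$.

**Definition 3.1.** *The Hamiltonian $H$ is tame if*

1. *$V\ge1$, and the sublevel sets of $V$ are compact subsets of $\Sigma$;*
2. *$G^{-1}$ is bounded;*
3. *$G$ and every covariant derivative of $V$, $G$ and $G^{-1}$ are bounded by $CV^C$, where $C$ may depend on the order of the derivative.*

After adding a constant to $V$, the following systems are tame.

- Any smooth potential on a closed connected constraint manifold $\Sigma=\bar\Sigma$.
- Constant masses on $\Sigma=\mathbf R^d$, if $V$ grows at least like a positive power of $|q|$ and each derivative of $V$ grows at most polynomially. Here $\bar\Sigma$ is a sphere or a product of spheres.
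- A connected component of the collision-free part of a closed constraint manifold in $\mathbf R^n$, if $V$ is a smooth function plus Lennard-Jones and Coulomb terms, with Lennard-Jones repulsion between all pairs.

### 3.2 The heat bath

The *bath data* consist of

- a closed connected oriented surface $S$ of curvature $-1$;
- linearly independent functions $\chi_1,\dots,\chi_k\in C^\infty(S)$ with mean zero;
- the manifold $\bar\Sigma$ and functions $e_1,\dots,e_k\in C^\infty(\bar\Sigma)$.

We write $\chi=(\chi_j)$ and $e=(e_j)$, and we take $\varepsilon\le1$ so small that $1/2\le m\le2$. The Hamiltonian (1.3) is even in $(p,y)$, so its flow is time-reversible.

Let $X_H$ be the Hamiltonian vector field of $H$. On $Z\times\mathbf R$, with time $t$ as the last coordinate, define

$$A_0=X_H+\partial_t,\qquad A_j=\frac1\beta\frac{\partial e_j}{\partial q^i}\,\partial_{p_i}\quad(1\le j\le k). \tag{3.1}$$

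For $\mathbf i=(i_1,\dots,i_l)$ let $A_{\mathbf i}=[A_{i_1},[A_{i_2},\dots,A_{i_l}]]$ be the iterated bracket of length $l$. The brackets of length one are the fields themselves.

**Definition 3.2.** *The pair $(H,e)$ satisfies the bracket condition if there are $r$ and $C$ with the following property. At every $z\in Z$, some $2d+1$ brackets of length at most $r$ have a determinant of modulus at least $C^{-1}H(z)^{-C}$ with respect to the volume form $dq\,dp\,dt$.*

This is the parabolic Hörmander condition for the system driven by the forces $de_j$, together with a polynomial lower bound. It does not depend on $\beta$. Some condition of this kind is needed, because a first integral of $H$ that Poisson-commutes with all $e_j$ is also a first integral of $\mathcal H$.

### 3.3 Ensembles

Let $B$ be the unit tangent bundle of $S$, with points $b=(x,\theta)$ and Liouville measure $db$. We identify vectors and covectors on $S$ and set $\theta=y/|y|$. On the shell $\{\mathcal H=E\}$ we have $|y|^2=m\exp(\beta(E-H))$, so the shell is identified with $Z\times B$. Put

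$$\kappa(z)=\frac\beta2\exp\Big(\frac\beta2\big(E-H(z)\big)\Big). \tag{3.2}$$

Hamilton's equations on the shell read

$$\dot z=X_H+\varepsilon\sum_{j=1}^k\frac{\chi_j}{m}A_j,\qquad \dot x=\frac{\theta}{\kappa\sqrt m},\qquad \frac{D\theta}{dt}=\frac{(\nabla_x\log m)^\perp}{2\kappa\sqrt m}, \tag{3.3}$$

where $\perp$ denotes the component orthogonal to $\theta$. We abbreviate the last two equations as $\dot b=\kappa^{-1}Y$. The field $Y$ is smooth on $\bar\Sigma\times B$ and depends only on $\varepsilon$ and the bath data. It is $O(\varepsilon)$-close in $C^1$ to the generator of the geodesic flow.

**Lemma 3.3.** *If $H$ is tame, the flow $\Phi_t$ of (3.3) is complete. It preserves the microcanonical probability measure*
$$\nu_E(dz,db)\propto m(q,x)\exp(-\beta H(z))\,dz\,db,$$
*whose marginal on $Z$ is $\nu$.*

*Proof.* Since $G^{-1}$ is bounded, (3.3) gives $|\dot H|\le C\sqrt H$. The sublevel sets of $H$ are compact, so the flow is complete.

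In the coordinates $(z,b,\mathcal H)$ the Liouville volume is
$$\tfrac12\,d|y|^2\,dz\,db=\tfrac\beta2\,e^{\beta\mathcal H}\,m\,e^{-\beta H}\,d\mathcal H\,dz\,db .$$
This gives the stated density on each shell. It is integrable because $\det G$ is bounded by a power of $V$. Since the $\chi_j$ have mean zero, $\int m\,db$ does not depend on $q$. □

**Theorem 3.4.** *Given the bath data, there is $\varepsilon_0>0$ with the following property. Let $H$ be tame, let $(H,e)$ satisfy the bracket condition, and let $\beta>0$. Then there is $E_0\in\mathbf R$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $E\le E_0$, the Hamiltonian flow of (1.3) on $\{\mathcal H=E\}$ is mixing with respect to $\nu_E$. In particular:*

1. *For every $f\in L^1(\nu)$, the Law of Large Numbers (1.4) holds for almost every initial condition on the shell. So does its discrete version along the times $0,\tau,2\tau,\dots$, for any $\tau>0$.*
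2. *If the initial condition has a density with respect to $\nu_E$, then the expectation of $f(q(t),p(t))$ tends to $\mathbf Ef$ for every bounded measurable $f$.*

The two consequences follow from mixing, Birkhoff's theorem and Lemma 3.3. The next section proves mixing.

## 4 Mixing of the thermostatted flow

We use three conventions.

- A statement holds *for small parameters* if it holds for $0<\varepsilon\le\varepsilon_0$ and $E\le E_0$. Here $\varepsilon_0$ depends only on the bath data, while $E_0\le0$ may also depend on $H$ and $\beta$.
- A quantity is $o(1)$ if, for small parameters, it is uniformly smaller than any prescribed positive number.
- We write $O^*(a)$ for a quantity bounded by $CH^Ca$, where $C$ is independent of the point, of $\varepsilon$ and of $E\le0$.

Since $\kappa$ decays exponentially in $H$, definition (3.2) gives

$$O^*(\kappa^\alpha)\to0\quad\text{uniformly on $Z$ as }E\to-\infty,\qquad\text{for every }\alpha>0. \tag{4.1}$$

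This is what makes our estimates uniform at high energies of the system.

### 4.1 A partially hyperbolic compactification

Let $\bar Z$ be the closed manifold obtained from $T^*\bar\Sigma$ by adding a point at infinity to each fibre through stereographic projection. It contains $Z$ as an open subset, and $H\to\infty$ at the boundary of $Z$.

Call a function or vector field on $Z$ *moderate* if it and all its derivatives are $O^*(1)$ in a fixed metric on $\bar Z$. Tameness gives $|p|=O^*(1)$. Hence measuring in the canonical coordinates of a finite atlas of $\bar\Sigma$, instead of in $\bar Z$, changes such bounds only by powers of $H$. In particular $H$, $X_H$ and $A_1,\dots,A_k$ are moderate.

If $f$ is moderate, then $\kappa f$ and all its derivatives are $O^*(\kappa)$, and they tend to zero at the boundary of $Z$. Thus $\kappa f$ extends by zero to a smooth object on $\bar Z$. By (4.1) its $C^1$ norm tends to zero as $E\to-\infty$.

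We now change time by $dt=\kappa\,ds$ and keep the physical time $t$ as an additional coordinate. This coordinate will allow us to prove mixing in the original time. The field $\partial_t$ extends smoothly to the circle $\bar{\mathbf R}=\mathbf R\cup\{\infty\}$. Therefore

$$X=Y+\kappa\Big(A_0+\varepsilon\sum_{j=1}^k\frac{\chi_j}mA_j\Big) \tag{4.2}$$

is a smooth vector field on the closed manifold $M=\bar Z\times\bar{\mathbf R}\times B$. Let $\psi_s$ be its flow. The open set $M^\circ=Z\times\mathbf R\times B$ is connected and invariant. On it, $\psi_s$ moves $(z,b)$ along $\Phi$, and $t$ records the elapsed physical time. We call $\zeta=(z,t)$ the *slow variables*.

For small parameters we have $\kappa\le1$ and $|XH|\le\min(1,1/(8\beta))$. Along every orbit in $M^\circ$ it follows that

$$H(s)\le H(0)+|s|,\qquad |t(s)-t(0)|\le|s|,\qquad e^{-|s|/16}\le\frac{\kappa(s)}{\kappa(0)}\le e^{|s|/16}. \tag{4.3}$$

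Write $B=\Gamma\backslash\mathrm{PSL}_2(\mathbf R)$. Let $U^0$, $U^+$ and $U^-$ generate the geodesic flow, the stable horocycle flow and the unstable horocycle flow. Give $B$ the metric in which these fields are orthonormal.

The time-one map of $U^0$ on $M$ multiplies $U^\pm$ by $e^{\mp1}$ and is isometric in the remaining directions. So it satisfies (2.1). Since $X=U^0+o(1)$ in $C^1$, the map $\psi_1$ satisfies (2.1) for small parameters.

The bundles $E^s$ and $E^u$ of $\psi_1$ are spanned by continuous vector fields
$$W^+=U^++o(1),\qquad W^-=U^-+o(1).$$
By unique integrability these fields generate continuous flows, whose orbits are the stable and unstable leaves. Each $\psi_s$ commutes with $\psi_1$ and hence preserves both bundles. Thus

$$D\psi_s\,W^+=c_s\,W^+\circ\psi_s,\qquad |c_s|\le Ce^{-s/2}\quad(s\ge0), \tag{4.4}$$

with an absolute constant $C$. The same holds for $W^-$ in backward time.

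### 4.2 The stable and unstable directions

To leading order, moving along a stable or unstable leaf acts on the system like a combination of the coupling forces.

**Lemma 4.1.** *For small parameters there are continuous maps $v^\pm:M\to\mathbf R^k$, bounded in terms of the bath data, such that on $M^\circ$ the slow component of $W^\pm$ equals*
$$\varepsilon\kappa\sum_{j=1}^kv_j^\pm A_j+O^*(\varepsilon\kappa^2). \tag{4.5}$$
*Here the last component is measured in the coordinate $t$. In particular, $M^\circ$ is saturated by both foliations.*

*Proof.* We treat $W=W^+$; the other case follows by reversing $s$. Let $W_Z$ and $W_B$ be the components of $W$ along $\bar Z$ and $B$.

Let $f$ be a moderate function on $Z$, or let $f=t$. By (4.3), the norm of $df$ in the metric of $M$ grows at most polynomially along an orbit. So (4.4) gives $W(f\circ\psi_s)\to0$ as $s\to\infty$. Integrating the derivative in $s$, we obtain

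$$Wf=-\int_0^\infty c_s\,(WXf)\circ\psi_s\,ds. \tag{4.6}$$

The function $Xf$ does not depend on $t$, and its derivative in $z$ is $O^*(\kappa)$. Therefore

$$WXf=O^*(\kappa|W_Z|)+\varepsilon\kappa\sum_{j=1}^kW_B(\chi_j/m)\,A_jf. \tag{4.7}$$

Let $f$ run through $t$ and a finite family of smooth functions that embed $\bar Z$. We use (4.6) and (4.7) three times.

First, together with (4.1) they give $\sup|W_Z|\le\frac12(\sup|W_Z|+\varepsilon)$, where the suprema are over $M^\circ$ and are finite. Hence $|W_Z|\le\varepsilon$.

Second, the right-hand side of (4.7) is now $O^*(\varepsilon\kappa)$. By (4.3), a bound $O^*(\kappa)$ or $O^*(\kappa^2)$ grows along an orbit by at most a factor $(1+s)^Ce^{s/8}$. This factor is integrable against $c_s$. Hence $|W_Z|=O^*(\varepsilon\kappa)$.

Third, the first term of (4.7) now contributes only $O^*(\varepsilon\kappa^2)$ to (4.6). Moreover $X(\kappa A_jf)=O^*(\kappa^2)$. So, with an error of the same order, we may replace $(\kappa A_jf)\circ\psi_s$ in the integral by its value at $s=0$. This proves (4.5) with
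$$v_j^+=-\int_0^\infty c_s\,\big(W_B(\chi_j/m)\big)\circ\psi_s\,ds .$$
By (4.4) the integral converges uniformly on $M$. So $v^+$ is continuous and bounded as claimed.

Finally, (4.5) shows that $W^\pm H$ and $W^\pm t$ are bounded on $M^\circ$. An orbit of $W^\pm$ therefore cannot leave $M^\circ$. □

### 4.3 Accessibility

Two points of $M^\circ$ are *accessible* from each other if they are joined by finitely many orbit segments of $W^+$, $W^-$ and $X$, each run in either direction. This is an equivalence relation, and we shall show that it has a single class. We first construct suitable paths in the isolated bath. We then use them to imitate the flows of $A_0,\dots,A_k$, and finally we invoke the bracket condition.

#### 4.3.1 Paths in the isolated bath

A *word* is a finite sequence of *legs* $(i,a)$ with $i\in\{+,-,0\}$ and $a\in\mathbf R$. Its *length* is the sum of all $|a|$. Its *duration* is the signed sum of the times $a$ of its $0$-legs. Its inverse is obtained by reversing the order of the legs and the signs of the times. A family of words is *continuous* if the symbols $i$ are fixed and the times vary continuously.

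To run a word in the isolated bath means to follow $U^i$ for time $a$, leg after leg. This multiplies the starting point on the right by an element of $\mathrm{PSL}_2(\mathbf R)$. The word is *closed* if that element is the identity. Integrals along legs are taken with the sign of $a$.

**Lemma 4.2.** *There are constants $\delta,C_1>0$, depending only on $S$ and $\chi$, with the following properties.*

1. *For $\operatorname{dist}(b,b')\le2\delta$ there is a continuous family of words $R(b,b')$ leading from $b$ to $b'$. They have duration zero and length at most $C_1$.*
2. *For each $b_0\in B$ there is a continuous family of closed words $K(a,D)$, where $a\in\mathbf R^k$ and $|D|\le1$. The word $K(a,D)$ has duration $D$ and length at most $C_1(1+|a|)$, and its $\pm$-legs have total length at most $C_1$. If it is run from $b_0$, the integral of $\chi$ over its $0$-legs differs from $a$ by at most $C_1$.*

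*Proof.* The map $(a_1,a_2,a_3)\mapsto\exp(a_1U^+)\exp(a_2U^-)\exp(a_3U^0)$ is a local diffeomorphism at the origin. Hence every group element is represented by a word. By compactness, any two points of $B$ are joined by a word of bounded length.

Fix a word $F$ representing the rotation $(x,\theta)\mapsto(x,-\theta)$, and put
$$J(L)=(0,L)\,F\,(0,L)\,F^{-1},\qquad L\in\mathbf R .$$
This word follows a geodesic for time $L$, turns around, and comes back along the same geodesic. It is closed and has duration $2L$. Since $\chi$ depends only on the foot point $x$, the two long legs contribute the same integral of $\chi$.

For the first assertion, write $b'=b\exp(a_1U^+)\exp(a_2U^-)\exp(a_3U^0)$ with small $a_i$. If $\delta$ is small, the $a_i$ are unique and continuous in $(b,b')$. Set
$$R(b,b')=(+,a_1)(-,a_2)(0,a_3)\,J(-a_3/2).$$

For the second assertion, let $\bar\chi(\gamma)\in\mathbf R^k$ be the average of $\chi$ over a closed geodesic $\gamma$. Suppose that $\langle\xi,\bar\chi(\gamma)\rangle=c$ for all $\gamma$. Proposition 2.3 gives $\langle\xi,\chi\rangle\equiv c$. Since the $\chi_j$ are independent and have mean zero, $\xi=0$. Consequently there are closed geodesics $\gamma_j,\gamma_j'$ such that the $k$ differences $\bar\chi(\gamma_j)-\bar\chi(\gamma'_j)$ form a basis of $\mathbf R^k$.

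Define linear functions $L_j(a)$ by
$$a=\sum_j2L_j\,\big(\bar\chi(\gamma_j)-\bar\chi(\gamma_j')\big).$$
Choose words $P_j$ and $P_j'$ of bounded length that lead from $b_0$ to unit vectors tangent to $\gamma_j$ and $\gamma_j'$. Set
$$K(a,D)=J(D/2)\prod_{j=1}^k P_j\,J(L_j)\,P_j^{-1}\;P_j'\,J(-L_j)\,P_j'^{-1}.$$
This word is closed and has duration $D$. The integral of $\chi$ for time $L$ along a closed geodesic $\gamma$ is $L\bar\chi(\gamma)$, up to an error bounded independently of $L$. So the legs with times $\pm L_j$ contribute $a$, up to a bounded error. All other legs have bounded total length. □

#### 4.3.2 Steering the slow variables

Fix a point $(\zeta_0,b_0)\in M^\circ$, with $\zeta_0=(z_0,t_0)$, and put

$$\kappa_0=\kappa(z_0),\qquad \eta=\varepsilon\kappa_0,\qquad \sigma=\kappa_0^{1/(3r)}. \tag{4.8}$$

Thus $\eta\le\kappa_0\le\sigma$. Until the end of Section 4.3, the powers of $H$ in $O^*$ are evaluated at $z_0$. All estimates are uniform in $(\zeta_0,b_0)$.

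We work in canonical coordinates from the finite atlas, in a chart that contains a ball of fixed radius about the foot point of $z_0$. Let $\Omega$ be the ball of radius $\sqrt\sigma$ about $\zeta_0$. As long as $H\le H(z_0)+1$ along a ray in $\Omega$, the variation of $H$ on that ray is $O^*(\sqrt\sigma)$. By (4.1) and the compactness of sublevel sets, the following hold for small parameters:

- $\Omega\subset Z\times\mathbf R$;
- moderate quantities are $O^*(1)$ on $\Omega$;
- $\kappa/\kappa_0=1+o(1)$ on $\Omega$.

Each path below starts in the concentric ball $\Omega'$ of half the radius, and its slow variables move by $O^*(\sigma)$ as long as they remain in $\Omega$. By (4.1) they therefore never leave $\Omega$.

On $\Omega\times B$ define
$$W^0=\frac{\kappa_0}\kappa X,\qquad u^0=\frac\chi m,\qquad u^\pm=\frac\kappa{\kappa_0}v^\pm .$$
The $u^i$ are continuous and bounded by a constant $C_0$ that depends only on the bath data. Also $u^0=\chi+o(1)$. The bath component of $W^i$ is $U^i+o(1)$. By (4.2) and Lemma 4.1, the slow components are

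$$\kappa_0A_0+\eta\sum_ju^0_jA_j\quad\text{for }W^0,\qquad\qquad \eta\sum_ju_j^\pm A_j+O^*(\eta\kappa_0)\quad\text{for }W^\pm. \tag{4.9}$$

We now run words in the coupled system, following $W^i$ instead of $U^i$. The end point is accessible from the starting point. The *impulse* $I\in\mathbf R^k$ of the path is the sum over all legs of the integrals of $u^i$. For a continuous family of words, the end point and the impulse depend continuously on the word and on the starting point.

**Lemma 4.3.** *Let $\ell$ be a constant depending only on the bath data. Run a word of length at most $\ell$ from $(\zeta,b)$, along a path in $\Omega\times B$. Then the bath component stays within $o(1)$ of the path in the isolated bath. If the duration satisfies $|D|\le\varepsilon$, the slow variables end at*
$$\zeta+\kappa_0D\,A_0(\zeta)+\eta\sum_{j=1}^kI_jA_j(\zeta)+O^*(\eta\kappa_0). \tag{4.10}$$

*Proof.* The first assertion follows from Gronwall's inequality, since the $U^i$ are smooth.

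For the second, let $\zeta(a)$ be the current slow position and $D(a)$ the duration accumulated so far. Put
$$\hat\zeta(a)=\exp(-\kappa_0D(a)A_0)\,\zeta(a).$$
In the derivative of $\hat\zeta$, the term $\kappa_0A_0$ of (4.9) cancels exactly. The differential of $\exp(-\kappa_0D(a)A_0)$ is the identity up to $O^*(\kappa_0)$, and $\zeta(a)=\zeta+O^*(\kappa_0)$. Hence on an $i$-leg
$$\frac{d\hat\zeta}{da}=\eta\sum_ju^i_jA_j(\zeta)+O^*(\eta\kappa_0).$$
Integrate this and apply $\exp(\kappa_0DA_0)$. Since $|\kappa_0D|\le\eta$, we obtain (4.10). □

We can prescribe the impulse of a word only up to a bounded error. The next proof prevents these errors from accumulating by correcting each one in the following word.

**Lemma 4.4.** *For small parameters the following holds. Let $0\le j\le k$, $|\alpha|\le\sigma$, $\zeta\in\Omega'$ and $\operatorname{dist}(b,b_0)\le\delta$. Then there is a point $(\zeta',b')$, accessible from $(\zeta,b)$ and continuous in $(\alpha,\zeta,b)$, such that*
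$$\zeta'=\exp(\alpha A_j)\zeta+O^*(\kappa_0),\qquad \operatorname{dist}(b',b_0)\le\delta .$$

*Proof.* Put $C_2=C_1+2C_0C_1+1$. A *cycle* with data $(a,D)$, where $|a|\le C_2+1$ and $|D|\le\varepsilon$, is the word $R(b,b_0)K(a,D)$. Here $b$ is the bath position at the start of the cycle, which is assumed to be within $\delta$ of $b_0$.

A cycle has duration $D$ and length at most $C_1(C_2+3)$. By Lemma 4.3 the bath ends within $o(1)$ of $b_0$, so cycles can be repeated. We claim that the impulse of a cycle satisfies

$$|I-a|\le C_2. \tag{4.11}$$

Indeed, the word $R$ and the $\pm$-legs of $K$ each contribute at most $C_0C_1$. By Lemmas 4.2 and 4.3, the $0$-legs of $K$ contribute $a$ up to an error $C_1+o(1)$.

Let $N=\lceil\sigma/\eta\rceil$, so that $\sigma\le N\eta\le2\sigma$. Define $\bar a\in\mathbf R^k$ and $D$ as follows.

- If $j\ge1$, let $\bar a$ be $\alpha/(N\eta)$ times the $j$th unit vector, and let $D=0$.
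- If $j=0$, let $\bar a=0$ and $D=\alpha/(N\kappa_0)$.

In both cases $|\bar a|\le1$ and $|D|\le\varepsilon$, and
$$\kappa_0DA_0+\eta\sum_i\bar a_iA_i=\frac\alpha NA_j .$$

We run $N$ cycles. Let $\Delta^{(n)}$ be the total impulse of the first $n$ cycles minus $n\bar a$, so that $\Delta^{(0)}=0$. For cycle $n+1$ use the data $(\bar a-\Delta^{(n)},D)$. Then $\Delta^{(n+1)}$ is exactly the error $I-a$ of that cycle. By (4.11) and induction, $|\Delta^{(n)}|\le C_2$ for all $n$, and the data remain admissible. Every step is continuous in $(\alpha,\zeta,b)$.

Let $\zeta^{(n)}$ be the slow position after $n$ cycles. Lemma 4.3 gives
$$\zeta^{(n+1)}=\zeta^{(n)}+\frac\alpha NA_j(\zeta^{(n)})+\eta\sum_i\big(\Delta_i^{(n+1)}-\Delta_i^{(n)}\big)A_i(\zeta^{(n)})+O^*(\eta\kappa_0).$$
Each step has size $O^*(\eta)$, so the total displacement is $O^*(\sigma)$. The corrected points
$$\tilde\zeta^{(n)}=\zeta^{(n)}-\eta\sum_i\Delta^{(n)}_iA_i(\zeta^{(n)})$$
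satisfy
$$\tilde\zeta^{(n+1)}=\tilde\zeta^{(n)}+\frac\alpha NA_j(\tilde\zeta^{(n)})+O^*(\eta\kappa_0).$$
This is Euler's scheme for $A_j$, with step size at most $\eta$ and local error $O^*(\eta\kappa_0)$. Errors are amplified by at most $\exp(O^*(\sigma))\le2$. Hence $\tilde\zeta^{(N)}=\exp(\alpha A_j)\zeta+O^*(N\eta\kappa_0)$. Since $N\eta\le2$ and $\zeta^{(N)}-\tilde\zeta^{(N)}=O^*(\eta)$, the lemma follows. □

#### 4.3.3 Accessibility classes are open

**Lemma 4.5.** *For small parameters, any two points of $M^\circ$ are accessible from each other.*

*Proof.* Since $M^\circ$ is connected, it suffices to show that the class of $(\zeta_0,b_0)$ contains a neighbourhood of this point.

Define compositions of flows recursively by
$$\Theta_{(j)}(s)=\exp(sA_j),\qquad \Theta_{(j,\mathbf i)}(s)=\Theta_{\mathbf i}(s)^{-1}\,\Theta_{(j)}(s)^{-1}\,\Theta_{\mathbf i}(s)\,\Theta_{(j)}(s).$$
If $\mathbf i$ has length $l\le r$, the usual commutator expansion [29, Chapter 2] gives

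$$\Theta_{\mathbf i}(s)^{\pm1}\zeta=\zeta\pm s^lA_{\mathbf i}(\zeta)+O^*(s^{l+1}),\qquad 0\le s\le\sigma. \tag{4.12}$$

The bound on the remainder follows from Taylor's theorem, because the derivatives of the fields, and of their flows for times up to $\sigma$, are $O^*(1)$.

For $\alpha\in\mathbf R$ write $\alpha_\pm=\max(\pm\alpha,0)$, and set
$$\Xi_{\mathbf i}(\alpha)=\Theta_{\mathbf i}(\alpha_+^{1/l})\,\Theta_{\mathbf i}(\alpha_-^{1/l})^{-1}.$$
This is a fixed sequence of flows whose times are continuous in $\alpha$. For $|\alpha|\le\sigma^r$ it sends $\zeta$ to $\zeta+\alpha A_{\mathbf i}(\zeta)+O^*(|\alpha|^{1+1/r})$.

Choose brackets $A_{\mathbf i_1},\dots,A_{\mathbf i_{2d+1}}$ at $z_0$ as in Definition 3.2, and put $\rho=\sqrt{\kappa_0}$. For $|\xi|\le\rho$ write $\xi=\sum_n\alpha_nA_{\mathbf i_n}(\zeta_0)$. By Cramer's rule $\alpha_n=O^*(\rho)$, so $|\alpha_n|\le\sigma^r$ for small parameters. The composition of the maps $\Xi_{\mathbf i_n}(\alpha_n)$ sends $\zeta_0$ to
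$$\zeta_0+\xi+O^*(\rho^{1+1/r}).$$

This composition consists of a bounded number of flows, each with Lipschitz constant at most $2$. Starting at $(\zeta_0,b_0)$, replace each flow by the map of Lemma 4.4. The slow end point changes by $O^*(\kappa_0)$, and the bath ends at a point $b$ within $\delta$ of $b_0$.

Given $b_*$ within $\delta$ of $b_0$, we finally run the word $R(b,b_*)$. By Lemma 4.3 we obtain a continuous map from the pairs $(\xi,b_*)$ into the class of $(\zeta_0,b_0)$, of the form
$$(\xi,b_*)\mapsto\big(\zeta_0+\xi+O^*(\rho^{1+1/r}),\ b_*+o(1)\big).$$

We may assume that $2\delta$ is less than the injectivity radius of $B$, and we use normal coordinates at $b_0$. After subtracting $\zeta_0$, we have a continuous map $\Psi$ on a product of closed balls of radii $\rho$ and $\delta$. For small parameters it differs from the identity by at most $\rho/2$ in the first factor and $\delta/2$ in the second.

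Let $w_*$ lie in the product of the balls of half these radii. Then $w\mapsto w_*+w-\Psi(w)$ maps the larger product into itself. By Brouwer's theorem it has a fixed point, so $w_*$ is a value of $\Psi$. Thus the class contains a neighbourhood of $(\zeta_0,b_0)$. □

### 4.4 Proof of Theorem 3.4

Give the shell $Z\times B$ the metric of $\bar Z\times B$. By Proposition 2.2 it suffices to show that every $g\in\mathcal I^+\cap\mathcal I^-$ is constant almost everywhere. Choose a Borel representative of $g$, and define on $M^\circ$
$$\Pi(z,t,b)=\Phi_{-t}(z,b),\qquad \hat g=g\circ\Pi .$$
The map $\Pi$ is constant along orbits of $\psi$. By Fubini's theorem, preimages of null sets under $\Pi$ are null.

We claim that $\Pi$ sends two points of one stable leaf to points that are forward asymptotic under $\Phi$. Write the $\psi$-orbits of the two points as $(w(s),t(s))$ and $(w'(s),t'(s))$, with $w,w'\in Z\times B$. By (4.4) and the boundedness of $W^+t$,
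$$\operatorname{dist}(w(s),w'(s))+|t(s)-t'(s)|\le Ce^{-s/2}.$$
Since $\Phi$ is complete, $t$ and $t'$ are increasing bijections of $\mathbf R$. Define $s'$ by $t'(s')=t(s)$. By (4.3), the derivative of $t'$ on $[s-1,s+1]$ is at least $ce^{-s/16}$ for some $c>0$. Hence $s'-s\to0$ as $s\to\infty$.

The field $X$ is bounded, so $\operatorname{dist}(w(s),w'(s'))\to0$. These two points are the images under $\Phi_{t(s)}$ of the two values of $\Pi$, which proves the claim. The same argument applies to unstable leaves in backward time.

It follows that, outside a null set, $\hat g$ is constant on each stable leaf and on each unstable leaf in $M^\circ$. Since $M^\circ$ is saturated, every set $\Lambda=\{\hat g>c\}\subset M^\circ$ is essentially saturated by both foliations of $M$. By Proposition 2.1, its set of density points is saturated by both. This set is also invariant under the diffeomorphisms $\psi_s$, because $\Lambda$ is.

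If $\Lambda$ has positive measure, it has a density point in $M^\circ$. By Lemma 4.5 every point of $M^\circ$ is then a density point, so $\Lambda$ has full measure in $M^\circ$. Therefore $\hat g$, and with it $g$, is constant almost everywhere. □

## 5 Applications and examples

### 5.1 Arbitrary potentials and holonomic constraints

**Corollary 5.1.** *If $e:\bar\Sigma\to\mathbf R^k$ is an immersion, the conclusion of Theorem 3.4 holds for every tame $H$.*

*Proof.* At each $q$ choose $d$ of the functions $e_j$ whose Jacobian in a chart of the finite atlas is uniformly bounded away from zero. The corresponding fields $A_j$ have only $p$-components. The brackets $[A_j,A_0]$ have $q$-component $\beta^{-1}G^{-1}de_j$ and no $t$-component. Together with $A_0$, these $2d+1$ fields have a determinant of modulus at least $c/\det G\ge c'H^{-C}$. □

This includes the harmonic oscillator, the classical test case in which the Nosé-Hoover method can fail.

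For a constrained molecule, let $\Sigma=\varphi^{-1}(0)\subset\mathbf R^n$ be a compact connected regular level set, and let $\mathsf M$ be the mass matrix. We may take $e(q)=q$. In ambient coordinates the molecule then obeys

$$\mathsf M\ddot q=-\nabla V(q)-\mathbf D\varphi(q)^T\lambda+\frac{\varepsilon\,\chi(x)}{\beta\,(1+\varepsilon\langle q,\chi(x)\rangle)},\qquad \varphi(q)=0, \tag{5.1}$$

while $x$ follows (3.3). The only change to the constrained Newton equations is a bounded force, which can be made as small as we please. There is no friction term.

Under $\nu_E$, the conditional density of $x$ given $(q,p)$ is proportional to $m$. The extra force in (5.1) therefore has conditional mean zero. The multiplier $\lambda$ is affine in this force, with coefficients that depend on $(q,p)$. Under the conditions of Theorem 3.4, its time average thus converges almost everywhere to the canonical mean of the multiplier of the system without thermostat. This is the mean constraint force used for free energy calculations in [2].

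### 5.2 Coupling through one particle

**Corollary 5.2.** *After a constant is added to $V$, the conclusion of Theorem 3.4 holds for the following systems with unit masses and any number $N$ of particles.*

1. *The chain $V=\sum_{i=0}^NW(q_{i+1}-q_i)$ with $q_i\in\mathbf R$ and $q_0=q_{N+1}=0$. Here $W$ is a polynomial of even degree at least two with positive leading coefficient, and $e$ is the stereographic image of $q_1$ in $S^1\subset\mathbf R^2$.*
2. *The trapped cluster $V=\frac12\sum_i|q_i|^2+\sum_{i<j}W(q_i-q_j)$ with $q_i\in\mathbf R^3$ and $W(\xi)=|\xi|^{-12}-|\xi|^{-6}$. Here $e$ is the stereographic image of $q_1$ in $S^3\subset\mathbf R^4$.*

*Proof.* Both systems are tame, with $\bar\Sigma=(S^1)^N$ and $\bar\Sigma=(S^3)^N$ respectively.

We first show that it suffices for the brackets to span at every point. Their determinants are rational functions without poles on $Z$. If these have no common zero, then by Hilbert's basis theorem finitely many of them have none. The sum of their squares is positive and semialgebraic. Its minimum over the compact set $\{H\le h\}$ is a positive semialgebraic function of $h$. It is therefore bounded below by $C^{-1}h^{-C}$ [30, Section 2.6], which gives the bracket condition.

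To compute the span, consider locally the module over the smooth functions that is generated by all brackets. It is closed under brackets. It contains the components of $\partial_{p_1}$, because $e$ is an immersion in $q_1$. Whenever it contains $\partial_{p_i}$, it also contains $[\partial_{p_i},A_0]=\partial_{q_i}$. Further brackets with $\partial_{q_i}$ give the fields

$$\sum_j\big(\partial_{q_i}^\alpha\nabla_{q_j}V\big)\cdot\partial_{p_j},\qquad|\alpha|\ge1. \tag{5.2}$$

For the chain, take $\alpha=\deg W-1$. Then (5.2) is a nonzero multiple of $\partial_{p_{i+1}}$ plus a combination of $\partial_{p_{i-1}}$ and $\partial_{p_i}$. By induction the module contains all momentum directions.

For the cluster, fix a configuration and take $i=1$. Suppose that a covector $(0,\omega_2,\dots,\omega_N)$ on momentum space annihilates all fields (5.2). Then all derivatives of positive order of the function
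$$\xi\mapsto\sum_{j\ge2}\omega_j\cdot\nabla W(\xi-q_j)$$
vanish at $\xi=q_1$. The function is analytic on the connected set $\mathbf R^3\setminus\{q_2,\dots,q_N\}$, so it is constant. But it is unbounded near $q_j$ unless $\omega_j=0$. Hence all $\omega_j$ vanish, and the module again contains all momentum directions.

In both cases, brackets with $A_0$ now give all position directions, and $A_0$ itself gives the time direction. □

### 5.3 Related problems

The threshold $E_0$ depends on $H$ only through finitely many of the constants in Definitions 3.1 and 3.2. Suppose that $\Sigma$ is closed, that $e$ is an immersion, and that the masses and the temperature are fixed. Then one value of $E_0$ serves all smooth potentials $V\ge1$ in a bounded subset of $C^K$, for a fixed finite $K$. In this setting mixing persists under small changes of the force field.

Our thresholds are not explicit, and the proof gives no rate of convergence. A fast and weakly coupled bath must be expected to exchange energy slowly, so we make no claim about efficiency. We also do not treat numerical discretizations of (3.3), which in general preserve neither the energy shell nor $\nu_E$.

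Finally, the proof uses the logarithm in (1.3) in an essential way: the bath speeds up when the system takes energy from it, so it always remains the faster of the two. A bath particle with quadratic kinetic energy slows down instead, and our argument does not apply to it.
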